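# POLARIZED SUBDIVISION: FULLY PARALLEL SAMPLING OF FRACTAL MEASURES

Claude

*Autonomous unpublished manuscript*

```
depth →               t−ℓ−1      t      t+ℓ+1
coordinates ≤ a      ■■■■■■■■■■■■■■■■■■■■■□    uniform
coordinate a+1       ■■■■■■■■■■■■□             arbitrary
coordinates > a+1    ■■■□                      determined
```

Figure 1: One model evaluation for a randomly rotated measure of dimension strictly between $a$ and $a+1$. Known digits are ■ and new digits are □. All but one of the new digits are nearly uniform or nearly determined, so they can be drawn independently.

## ABSTRACT

A subdivision model generates a point of $\mathbb R^D$ digit by digit. Reaching depth $T$ takes $DT$ evaluations autoregressively and at least $T$ in any order. Refining all coordinates together is known to be accurate at fine levels for smooth densities, but it can fail at every level on the fractal targets that motivate these models. We show that one random rotation and a fixed delay between coordinates remove this obstacle. Every Ahlfors regular measure of non-integer dimension $s$ can be sampled to KL error $\varepsilon$ in $T+\widetilde O(s+1)$ evaluations, with logarithmic dependence on $D$ and $1/\varepsilon$. Without the rotation, data-independent schedules need order $\min(DT,sT/\varepsilon)$ evaluations for $2\le s\le D/2$. More generally, when the dimension varies across scales between $\alpha$ and $\beta$, the optimal number of evaluations per level is $\beta-\alpha$ up to an additive 2. This lower bound holds even for nonlinear tokenizers. Finally, a single schedule with about two evaluations per level is asymptotically exact for every measure that has a local dimension almost everywhere.

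## 1 INTRODUCTION

Subdivision Measure Matching (SMM; Anonymous, 2027) learns how mass is shared among the children of nested grid cells. It needs no density, which makes it suitable for fractal and lower-dimensional targets. Its main cost is the autoregressive loop over coordinates. Its authors shorten this loop by drawing all digits of a fine level independently, and they bound the resulting error for strictly positive $C^2$ densities. They leave fully parallel sampling as an open problem and name non-axis-aligned partitions as a future direction.

Their bound does not extend to fractals. For the grid-aligned Sierpinski triangle in base 2, each digit pair is uniform on three values. Drawing the two digits independently costs $\log 3-\frac43\log2$ nats at every level. General results for masked diffusion do cover fractals, but they give about $sT/\varepsilon$ evaluations in dimension $s$. In these bounds, dimension multiplies precision.

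We show that the two costs can be made to add. In a random orthonormal basis, the digits of a fractal *polarize*. If fewer than $s$ coordinates run ahead of the others, their new digits are nearly uniform. If more than $s$ coordinates run ahead, they nearly determine the new digits of the rest. For non-integer $s$ this leaves one nontrivial digit per level, and a single digit has no factorization error.

We prove four results.

1. **One evaluation per level suffices** for regular measures of non-integer dimension, up to an additive overhead (Theorems 1 and 2).
2. **One schedule serves every measure with a local dimension**, including self-affine measures with overlaps and mixtures of different dimensions (Theorem 3).
3. **The cost per level is the variation of dimension across scales**, up to an additive 2. No data-independent tokenizer does better (Theorem 4).
4. **The change of basis is necessary.** In the original coordinates, the multiplicative cost cannot be avoided (Proposition 5).

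## 2 RELATED WORK

### 2.1 Parallel Token Generation

Li & Cai (2025), Lavenant & Zanella (2025), and Chen et al. (2025) bound the error of drawing several tokens from their marginals. Chen et al. use about $(1+\mathrm{DTC}/\varepsilon)\log n$ evaluations for $n$ tokens, where the dual total correlation DTC is at most the entropy. For an $s$-dimensional measure this gives $\widetilde O(sT/\varepsilon)$. Recent work studies randomized schedules (Li et al., 2026) and sampling depth in tree models (Wen et al., 2026). These analyses take the tokens as given, whereas we also choose the basis that defines them.

Anari et al. (2024; 2025) obtain sublinear numbers of rounds for arbitrary distributions by querying many conditionings in each round. We allow one conditioning per round. The hard instances in these works and in Chen et al. hide the point at which tokens become determined, an idea that also underlies Theorem 4.

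Delay patterns are used empirically in audio generation (Copet et al., 2023). Bounds for continuous diffusion on manifolds use a different oracle, and they too multiply intrinsic dimension by powers of the log-precision (Potaptchik et al., 2024).

### 2.2 Projections of Fractal Measures

Our geometric tools are classical. Projections to fewer than $s$ dimensions typically have densities (Marstrand, 1954; Kaufman, 1968), and these densities have Sobolev regularity (Peres & Schlag, 2000; Mattila, 2015). Projections to sufficiently many dimensions are stably invertible (Hunt & Kaloshin, 1999; Olson & Robinson, 2010; Wu & Verdú, 2010). Theorem 1 localizes both arguments in scale and restates them for digits. Our contribution is to use them together to remove factorization error, and to prove the converse bounds. The term polarization comes from Arıkan (2010); Haghighatshoar & Abbe (2017) study a real-valued version for independent sources.

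## 3 METHOD

### 3.1 Rotated Subdivision Representations

Let $D,K\ge2$, and let $P$ be a Borel probability measure on the open ball of radius $1/4$ about the origin in $\mathbb R^D$. Draw a Haar orthogonal matrix $O$ and an independent shift $\omega$, uniform on $[\frac12-\frac1{2K},\frac12+\frac1{2K}]^D$. Both are drawn once, before training. For $X\sim P$, set

$$Y=OX+\omega\in(0,1)^D .$$

The model generates the base-$K$ digits of $Y$. The first $t$ digits of all coordinates identify the *depth-$t$ cell*. For $t\ge1$ the shift is uniform modulo $K^{-t}$. Hence for every $t\ge0$ and every fixed set of diameter at most $2\rho$,

$$\Pr[\text{its image meets more than one depth-}t\text{ cell}]\le 2D\rho K^t. \tag{1}$$

### 3.2 Schedules and Factorization Error

A *schedule* is a list of $N$ sets of coordinates. In round $\tau$, one model evaluation reads the known digits $B_\tau$. Each coordinate in the $\tau$-th set then draws its next digit independently from its predicted marginal. The schedule *reaches depth $T$* if every coordinate receives at least $T$ digits, which forces $N\ge T$.

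Write $\mathrm{TC}(p)=\sum_jH(p_j)-H(p)$ for total correlation, with natural logarithms. Let $A_\tau$ be the new digits of round $\tau$, and define

$$\Delta(P)=\sum_{\tau=1}^N\mathbb E_{B_\tau\sim P}\,\mathrm{TC}\big(P(A_\tau\mid B_\tau)\big).$$

Let $P_{\rm dig}$ be the true law of all scheduled digits and $Q$ the sampler's law. The chain rule gives

$$\mathrm{KL}(P_{\rm dig}\|Q)=\Delta(P)+\mathcal E_{\rm learn}, \tag{2}$$

where $\mathcal E_{\rm learn}$ sums the expected KL errors of the predicted marginals (Lavenant & Zanella, 2025). Thus $\Delta(P)$ is exactly the error of the best model. At depth $T$, returning the cell midpoint in the original coordinates has Euclidean $W_1$ error at most $\sqrt D\,(K^{-T}+\sqrt{\mathrm{KL}})$.

### 3.3 Regular Measures and Delayed Sampling

Let $0\le\alpha\le D$, $\beta\ge\alpha$ and $C\ge1$. We call $P$ *$(\alpha,\beta,C)$-regular on a Borel subset $S$ of the ball* if, for all $x\in S$ and $0<r\le R\le1$:

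- **(R1)** $P(B(x,r))\le C(r/R)^\alpha P(B(x,R))$.
- **(R2)** $S\cap B(x,R)$ can be covered by $C(R/r)^\beta$ balls of radius $r$.

These balls are closed. We omit "on $S$" when $P(S)=1$. The conditions say that the dimension seen between any two scales is at least $\alpha$ and at most $\beta$.

Integers $0\le a<b\le D$ *bracket* $(\alpha,\beta)$ with margin $\gamma\in(0,1]$ if

$$(a=0\ \text{ or }\ a\le\alpha-\gamma)\qquad\text{and}\qquad(b=D\ \text{ or }\ b\ge\beta+\gamma).$$

Given a bracket and a parameter $\Lambda$, put $\ell=\lceil\Lambda/\gamma\rceil$. The **delayed schedule** has two phases.

**Start-up.** Split coordinates $1,\dots,a$ into consecutive groups on which $\lfloor\log_2(\alpha-j)\rfloor$ is constant, and process the groups in order. For a group ending at coordinate $m$, draw its digits one at a time through depth $\lceil\Lambda/(\alpha-m)\rceil$. Then refine the group in parallel to depth $\ell+1$.

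**Main phase.** For $t=1,\dots,T+\ell+1$, use $b-a$ rounds to draw digit $t$ of coordinates $a+1,\dots,b$, one per round. In the first of these rounds, also draw:

- digit $t+\ell+1$ of every coordinate $j\le a$;
- digit $t-\ell-1$ of every coordinate $j>b$, if this index is positive.

## 4 RESULTS

### 4.1 Results on Regular Measures

**Theorem 1 (digit polarization).** There is an absolute constant $c_0$ with the following property. Let $P$ be $(\alpha,\beta,C)$-regular on $S$, with $P(S)>0$, and let $X\sim P(\cdot\mid S)$. For $\gamma,\eta\in(0,1]$, set

$$\Lambda=c_0\Big[(\beta+1)\log\frac{2D}{\gamma\eta}+\log C\Big]. \tag{3}$$

Let $t\ge0$ and $\ell,m,n\ge1$ be integers.

1. Suppose $m\le\alpha-\gamma$ and $\ell\ge\Lambda/(\alpha-m)$. Consider the joint law of $(Y_1,\dots,Y_m)$ and the depth-$t$ cell of $Y$. Replacing all digits of $Y_1,\dots,Y_m$ beyond depth $t+\ell$ by fresh uniform digits changes this law by at most $\eta/P(S)$ in total variation, on average over $(O,\omega)$.
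2. Suppose $\beta+\gamma\le n\le D$ and $\ell\ge\Lambda/\gamma$. The depth-$t$ cell of $Y$ can be recovered from the first $t+\ell$ digits of $Y_1,\dots,Y_n$ with error probability at most $\eta$, on average over $(O,\omega)$.

Both parts use (R1) and (R2) only for $R\ge K^{-t-\ell}$.

**Theorem 2 (parallel sampling).** Let $a,b$ bracket $(\alpha,\beta)$ with margin $\gamma$, and let $\varepsilon\in(0,1]$. For a suitable $\Lambda$, the delayed schedule reaches depth $T$ in

$$N\le(b-a)T+O\!\left(\frac{b-a+\log(\beta+2)}{\gamma}\Big[(\beta+1)\log\frac{DKT}{\gamma\varepsilon}+\log C\Big]\right) \tag{4}$$

evaluations, and $\mathbb E_{O,\omega}\Delta(P)\le\varepsilon$ for every $(\alpha,\beta,C)$-regular $P$. The implied constant is absolute.

A measure is *Ahlfors $s$-regular* with constant $c$ if $c^{-1}r^s\le P(B(x,r))\le cr^s$ for $x$ in its support and $r\le1$. A packing argument shows that it is then $(s,s,4^sc^2)$-regular.

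**Corollary 2.1 (one evaluation per level).** Let $P$ be Ahlfors $s$-regular, with $\gamma=\operatorname{dist}(s,\mathbb Z)>0$. Then expected error $\varepsilon$ is achieved with

$$N\le T+O\!\left(\frac{\log(s+2)}{\gamma}\Big[(s+1)\log\frac{DKT}{\gamma\varepsilon}+\log c\Big]\right).$$

For arbitrary $s$, the same bound holds with leading term $2T$ and $\gamma=1/2$.

For the first claim take $a=\lfloor s\rfloor$ and $b=a+1$. For the second, take the two neighbors of the integer nearest to $s$, clipped to $[0,D]$. The leading term $T$ is optimal.

### 4.2 Results on Measures of Unknown Dimension

The next schedule uses no information about $P$. Fix $\theta>0$ and $w\in\{1,2\}$, and put $\ell=\lceil\theta T/D^2\rceil$. The **staircase schedule** first brings each coordinate $j$ to depth $(D+1-j)\ell$, one digit at a time. It then takes $T$ steps, each adding one digit to every coordinate. For $w=1$ a step is one round. For $w=2$ it is one round for odd coordinates and one for even coordinates. In total,

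$$N\le(w+\theta)T+D^2 .$$

**Theorem 3 (a universal schedule).** Suppose the local dimension

$$d(x)=\lim_{r\to0}\frac{\log P(B(x,r))}{\log r}$$

exists for $P$-almost every $x$. With exact marginals and $w=2$,

$$\mathbb E_{O,\omega}\,\mathrm{TV}(P_{\rm dig},Q)\longrightarrow0\qquad(T\to\infty).$$

If $d(x)\notin\{1,\dots,D-1\}$ almost everywhere, the same holds with $w=1$.

The error here concerns the entire digit array. The hypothesis holds for:

- self-similar and self-affine measures with arbitrary overlaps (Feng & Hu, 2009; Feng, 2023);
- ergodic hyperbolic measures of $C^2$ diffeomorphisms of compact manifolds (Barreira et al., 1999);
- measures with a density on a smooth submanifold;
- countable mixtures of these, by the differentiation theorem for measures.

### 4.3 Lower Bounds on Sampling Cost

A *depth-$T$ tokenizer* is any Borel map from the ball to $K$-ary strings of a fixed length whose fibers have diameter at most $\sqrt DK^{-T}$. A schedule for it splits the string into $N$ rounds of at most $D$ digits. This includes every rotated subdivision reaching depth $T$, and $\Delta$ is defined as before.

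**Theorem 4 (cost of varying dimension).** Fix $D$, $K$, $0\le\alpha\le\beta\le D$ and $\theta>0$. There are $C$ and $\varepsilon>0$ such that the following holds for all large $T$. If a random depth-$T$ tokenizer and $N$-round schedule, chosen independently of $P$, satisfy $\mathbb E\Delta(P)\le\varepsilon$ for every $(\alpha,\beta,C)$-regular $P$, then

$$N\ge(\beta-\alpha-\theta)T .$$

Theorems 2 and 4 place the optimal asymptotic number of subdivision evaluations per level, at vanishing error, between

$$\max(1,\beta-\alpha)\qquad\text{and}\qquad\lfloor\beta\rfloor-\lceil\alpha\rceil+2\ \le\ \beta-\alpha+2 .$$

Both bounds equal 1 when $[\alpha,\beta]$ contains no integer. For integers $a<b$, both tend to $b-a$ as $\alpha\downarrow a$ and $\beta\uparrow b$. The case $(\alpha,\beta)=(0,D)$ shows that some hypothesis on $P$ is needed to improve on the autoregressive rate at all.

**Proposition 5 (cost of the original coordinates).** Suppose $k=\min(\lfloor s\rfloor,D-\lceil s\rceil)\ge2$. Take any random $N$-round schedule on the unrotated, unshifted digits of $[0,1]^D$ that reaches depth $T$ and is independent of $P$. There is an Ahlfors $s$-regular $P$, with constant depending only on $D$ and $K$, such that

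$$\mathbb E\Delta(P)\ge\frac{kT\log K}{64}\Big(\frac1N-\frac1{DT}\Big).$$

Error $\varepsilon$ therefore requires $N\ge\min\{DT/2,\ kT\log K/(128\varepsilon)\}$. This holds even if digits may be generated in any order.

## 5 CONCLUSION

A random rotation makes almost all digits of a regular measure nearly uniform or nearly determined. A fixed delay then lets a subdivision model refine every coordinate at once on regular fractals of non-integer dimension. In general, the sequential cost per level is governed by how much the dimension varies across scales. The dimension itself enters only an additive overhead.

## A POLARIZATION BOUNDS

### A.1 Flatness of a Random Projection

For a finite compactly supported measure $\nu$ and $0<\sigma<D$, the energy identity (Mattila, 2015, Chapter 3) states that

$$I_\sigma(\nu):=\iint\frac{d\nu(x)\,d\nu(y)}{|x-y|^\sigma}=\pi^{\sigma-D/2}\frac{\Gamma(\frac{D-\sigma}2)}{\Gamma(\frac\sigma2)}\int_{\mathbb R^D}|\xi|^{\sigma-D}|\widehat\nu(\xi)|^2d\xi, \tag{A1}$$

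where $\widehat\nu(\xi)=\int e^{-2\pi i\xi\cdot x}d\nu(x)$. Fix a real Schwartz function $\phi$ on $\mathbb R$ with $0\le\widehat\phi\le1$ and $\widehat\phi=1$ on $[-1,1]$. Put $c_\phi=\|\phi'\|_1$.

**Lemma A.1 (flatness on cells).** Let $1\le m<\sigma<D$ and $h\le\rho$. Suppose $\nu$ has total mass $|\nu|$, finite energy $I_\sigma(\nu)$, and support of diameter at most $2\rho$. For almost every $O$, its image under $x\mapsto(Ox+\omega)_{1:m}$ has a density $f$. Let $\bar f$ be the average of $f$ over grid cubes of side $h$. For every $F>0$,

$$\mathbb E\|f-\bar f\|_1\le m\,c_\phi hF|\nu|+m\big[(4\rho)^mF^{m-\sigma}D^\sigma I_\sigma(\nu)\big]^{1/2}. \tag{A2}$$

*Proof.* The Fourier transform of the image has modulus $|\widehat\nu(O^\top(\xi,0))|$. Polar coordinates and (A1) give

$$\mathbb E\int_{\mathbb R^m}|\xi|^{\sigma-m}|\widehat f(\xi)|^2d\xi=\pi^{m/2-\sigma}\frac{\Gamma(\frac\sigma2)\Gamma(\frac D2)}{\Gamma(\frac m2)\Gamma(\frac{D-\sigma}2)}I_\sigma(\nu)\le D^\sigma I_\sigma(\nu). \tag{A3}$$

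We used $\Gamma(y)/\Gamma(x)\le y^{y-x}$ for $0<x\le y$. In particular, the image almost surely has a density $f\in L^2$.

Let $E_j$ average over grid intervals in coordinate $j$. These operators are $L^1$ contractions and $\bar f=E_1\cdots E_mf$. Hence

$$\|f-\bar f\|_1\le\sum_{j\le m}\|f-E_jf\|_1.$$

Fix $j$, and let $g$ be the convolution of $f$ with $F\phi(F\,\cdot)$ in coordinate $j$. The function $f-E_jf$ is supported on the grid cubes that meet the support of $f$. Their total volume is at most $(4\rho)^m$. Since $I-E_j$ is an $L^2$ contraction,

$$\|f-E_jf\|_1\le\|g-E_jg\|_1+(4\rho)^{m/2}\|f-g\|_2 .$$

The first term is at most $h\|\partial_jg\|_1\le c_\phi hF|\nu|$. For the second, Plancherel's identity gives

$$\|f-g\|_2^2\le\int_{|\xi|>F}|\widehat f|^2\le F^{m-\sigma}\int|\xi|^{\sigma-m}|\widehat f|^2 .$$

Apply (A3) and Jensen's inequality, then sum over $j$. □

### A.2 Uniform and Determined Digits

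**Proof of Theorem 1.** Set

$$h=K^{-t-\ell},\qquad\rho=\frac{\eta K^{-t}}{4D},\qquad F=\frac{\eta}{4Dc_\phi h}.$$

In both parts $\ell\ge c_0\log(2D/\eta)$. For large $c_0$ this implies

$$h/\rho\le K^{-\ell/2}\le\tfrac14,\qquad\rho F\ge K^{\ell/2}. \tag{A4}$$

*Part 1.* Choose a maximal set $\{x_i\}\subset S$ with pairwise distances greater than $\rho$. Partition $S$ into Borel pieces $S_i\subset B(x_i,\rho)$, and put $\nu_i=P|_{S_i}$.

The centers within $3\rho$ of any given point all lie within $6\rho$ of one of them. A ball of radius $\rho/2$ contains at most one center. So (R2) gives

$$\sum_iP(B(x_i,3\rho))\le12^\beta C. \tag{A5}$$

Let $\sigma=(m+\alpha)/2$. For $x\in S_i$, integration by parts and (R1) yield

$$\int_{B(x,2\rho)}\frac{dP(y)}{|x-y|^\sigma}\le\frac{C\alpha}{\alpha-\sigma}(2\rho)^{-\sigma}P(B(x,2\rho)).$$

Since $\alpha-\sigma\ge\gamma/2$, it follows that

$$I_\sigma(\nu_i)\le\frac{2DC}{\gamma}\rho^{-\sigma}P(S_i)P(B(x_i,3\rho)).$$

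Sum (A2) over the pieces. Cauchy–Schwarz and (A5) give

$$\mathbb E\sum_i\|f_i-\bar f_i\|_1\le\frac\eta4+DC(48D)^{\beta/2}\sqrt{2D/\gamma}\;(\rho F)^{-(\alpha-m)/4}.$$

By (A4), the last factor is at most $2^{-\Lambda/8}$. By (3), the right side is therefore at most $\eta/2$ for large $c_0$.

Replacing the fine digits acts linearly on measures and sends $f_i$ to $\bar f_i$. If the image of $S_i$ lies in one depth-$t$ cell, its contribution to the total variation is at most $\|f_i-\bar f_i\|_1$. Otherwise its contribution is at most $P(S_i)$, and by (1) this case has probability at most $\eta/2$. Summing and dividing by $P(S)$ proves part 1.

*Part 2.* Ignoring extra coordinates, we may assume $n\le\beta+2$. A uniform unit vector $u$ satisfies

$$\Pr\big[\max_{j\le n}|u_j|\le\delta\big]\le2(2\sqrt D\,\delta)^n. \tag{A6}$$

To see this, write $u=g/|g|$ with $g$ standard Gaussian. The event $|g|^2\le2D$ is independent of $u$ and has probability at least $1/2$. When both events occur, $|g_j|\le\sqrt{2D}\,\delta$ for all $j\le n$.

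Fix $x\in S$. Call $x'\in S$ *confusable* if the images of $x$ and $x'$ agree in their first $n$ coordinates through depth $t+\ell$. For each dyadic $R\in(\rho,1]$, cover $S\cap B(x,R)$ by $C(R/h)^\beta$ balls of radius $h$.

Suppose a confusable point satisfies $R/2<|x'-x|\le R$. The center $y$ of its ball then satisfies $|y-x|\ge R/4$ and $|(O(y-x))_j|\le2h$ for $j\le n$. By (A6), the probability that any confusable point lies outside $B(x,\rho)$ is at most

$$\sum_R2C(16\sqrt D)^n(h/R)^{n-\beta}\le\frac{4C}\gamma(16\sqrt D)^{\beta+2}(h/\rho)^\gamma\le\frac\eta2.$$

The last step uses $(h/\rho)^\gamma\le2^{-\Lambda/2}$ and large $c_0$.

By (1), the image of $B(x,\rho)$ lies in one depth-$t$ cell except with probability $\eta/2$. Outside these two exceptional events, every point of $S$ consistent with the observed digits has the correct depth-$t$ cell. Output the cell of any such point, and average over $x$.

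Every outer radius used in either part is at least $\rho\ge h$, which proves the last claim. □

## B PARALLEL-SAMPLING BOUNDS

### B.1 Error of One Round

**Lemma B.1 (polarized rounds).** In the setting of Theorem 1, let a round have known digits $B$ and new digits $(U,W,V)$, where $W$ contains at most one digit. Assume the following.

- Either $U$ is empty, or there are $(m,t,\ell)$ as in part 1 such that $U$ lies in coordinates $j\le m$ beyond depth $t+\ell$, and every digit of $(B,W)$ in a coordinate $j>m$ has depth at most $t$.
- Either $V$ is empty, or there are $(n,t',\ell')$ as in part 2 such that $V$ has depth at most $t'$, and $B$ contains the first $n$ coordinates through depth $t'+\ell'$.

Then the round's expected total correlation is at most $9D\log K\sqrt{\eta/P(S)}$.

*Proof.* Each digit of $U$ has entropy at most $\log K$. The joint conditional entropy is at least $H(W\mid B)+H(U\mid B,W)$. So the conditional total correlation is at most

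$$\big[\,|U|\log K-H(U\mid B,W)\big]+\sum_{v\in V}H(v\mid B). \tag{B1}$$

Two laws on $M$ points at total variation distance $\delta$ have entropies differing by at most $\delta\log M+h_2(\delta)$, where $h_2$ is binary entropy (Zhang, 2007). This is at most $(\log M+2)\sqrt\delta$.

After the replacement in part 1, $U$ is uniform and independent of $(B,W)$. Its true conditional law is therefore within $2\eta/P(S)$ of uniform on average. By Jensen's inequality, the bracket in (B1) has expectation at most $(D\log K+2)\sqrt{2\eta/P(S)}$.

By part 2, the conditional law of each $v$ is within $\eta$ of a point mass on average. The sum in (B1) thus has expectation at most $D(\log K+2)\sqrt\eta$. Adding the two bounds and using $D,K\ge2$ proves the lemma. □

### B.2 The Delayed Schedule

**Proof of Theorem 2.** Define $\Lambda$ by (3), with $\eta$ to be chosen.

The start-up has $O(\log(\beta+2))$ groups. A group ending at $m$ has at most $v+1$ coordinates, where $v=\alpha-m\in[\gamma,\Lambda]$. It uses at most $(v+1)\lceil\Lambda/v\rceil\le4\Lambda/\gamma$ single-digit rounds and at most $\ell+1$ parallel rounds. Hence

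$$N\le(b-a)(T+\ell+1)+O(\ell\log(\beta+2)). \tag{B2}$$

Single-digit rounds have zero total correlation. A parallel start-up round satisfies Lemma B.1 with $W$ and $V$ empty and parameters $(m,0,\lceil\Lambda/(\alpha-m)\rceil)$, because no later coordinate has been revealed.

In the first round of main step $t$, let $U$ be the new digits of coordinates $j\le a$, and $V$ those of coordinates $j>b$. The lemma applies with parameters $(a,t,\ell)$ and $(b,t-\ell-1,\ell)$. Consequently,

$$\mathbb E\Delta(P)\le9ND\log K\sqrt\eta .$$

Put $M=DKT\log(3C)/(\gamma\varepsilon)$. If $\beta>D$, set $M=(\beta+1)DKT\log(3C)/(\gamma\varepsilon)$ instead. Choose $\eta=M^{-c_1}$. By (B2), $ND\log K\le c_1M^{O(1)}$, with an exponent independent of $c_1$. A large absolute $c_1$ therefore makes the error at most $\varepsilon$.

Finally,

$$(\beta+1)\log\log(3C)\le\log(3C)+(\beta+1)\log(\beta+1),$$

so (B2) gives (4) when $\beta\le D$. When $\beta>D$ we have $b=D$, and (R2) holds automatically with exponent $D$ and constant $3^D$. Applying the case $\beta=D$ with constant $3^DC$ gives (4) as well. □

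### B.3 The Staircase Schedule

**Proof of Theorem 3.** Fix $\delta\in(0,1/2)$, and recall that $0\le d(x)\le D$ almost everywhere.

*Regular pieces.* If $w=2$, put $\gamma=1/4$. If $w=1$, choose $\gamma\le1/4$ so that $d(x)$ is within $2\gamma$ of $\{1,\dots,D-1\}$ with probability at most $\delta/2$, and discard those points.

Fix a small $\xi\le\gamma/2$, and classify points by the interval of length $\xi$ containing $d(x)$. After discarding a further mass $\delta/2$, we obtain finitely many disjoint Borel sets $S_i$ of positive mass and a constant $c>0$ with

$$c\,r^{\beta_i}\le P(B(x,r))\le c^{-1}r^{\alpha_i}\qquad(x\in S_i,\ r\le1). \tag{B3}$$

Here $[\alpha_i,\beta_i]$ is the classifying interval, enlarged by $\xi$ on each side and clipped at zero. It has a bracket with margin $\gamma$ and $b_i-a_i\le w$.

Let $T'=T+D\ell$. For $R\ge K^{-T'}$, (B3) gives (R1) on $S_i$ with $C=O(K^{3\xi T'})$. It also gives (R2) with such a constant, by packing disjoint balls of radius $r/2$ into $B(x,2R)$.

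Take $\eta=T^{-4}$. If $\xi$ is small enough in terms of $\gamma,\theta,D,K$, then $\Lambda/\gamma\le\ell-1$ for all large $T$.

*Error on each piece.* At the start of each step, adjacent coordinates differ in depth by $\ell$. Each round contains at most one coordinate from $a_i+1,\dots,b_i$. Lemma B.1 therefore applies with lag $\ell-1$, taking $t$ and $t'$ to be the depths of coordinates $a_i+1$ and $b_i+1$ at the end of the step. Summing over at most $2T$ rounds gives

$$\mathbb E\Delta(P(\cdot\mid S_i))\to0.$$

*Mixing the pieces.* Let $P'=P(\cdot\mid\bigcup_iS_i)$, and let $J$ be the index of the piece containing $X\sim P'$. In any round,

$$\mathrm{TC}(A\mid B)\le\mathrm{TC}(A\mid B,J)+\sum_jI(J;A_j\mid B)\le\mathrm{TC}(A\mid B,J)+D\,I(J;A\mid B).$$

Parallel rounds begin after the depth-$\ell$ cell is known. Their last terms therefore sum to at most $D\,H(J\mid\text{depth-}\ell\text{ cell})$. For each $(O,\omega)$, this tends to zero by martingale convergence, since $J$ is a function of $X$. It is also uniformly bounded. Thus $\mathbb E\Delta(P')\to0$.

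*Restoring the discarded mass.* Apply (2) with target $P'$, treating the marginals of $P$ as the model. In each round, every marginal KL error is at most the joint conditional KL error. The chain rule gives

$$\mathrm{KL}(P'_{\rm dig}\|Q)\le\Delta(P')+D\,\mathrm{KL}(P'\|P)\le\Delta(P')+2D\delta .$$

By Pinsker's inequality,

$$\limsup_{T\to\infty}\mathbb E\,\mathrm{TV}(P_{\rm dig},Q)\le\delta+\sqrt{D\delta}.$$

The schedule does not depend on $\delta$, so we may let $\delta\to0$. □

## C LOWER BOUNDS

### C.1 Varying Dimension

The proof rests on one fact: two product laws whose mixture is also a product differ in at most one factor. An accurate round can therefore reveal only about one digit of a hidden mixture label.

**Lemma C.1 (one informative digit).** For every $\vartheta>0$ there is $\zeta\in(0,1/2]$, depending only on $\vartheta,D,K$, with the following property. For laws $p,q$ on at most $D$ digits, set

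$$\Psi(p,q)=\min\big\{\mathrm{TC}(\lambda p+(1-\lambda)q'):\ \tfrac13\le\lambda\le\tfrac23,\ \mathrm{TV}(q,q')\le2\zeta\big\}.$$

If $H(q)-H(p)\ge(1+\vartheta)\log K$, then $\mathrm{TC}(p)+\mathrm{TC}(q)+\Psi(p,q)\ge\zeta$.

*Proof.* Otherwise let $\zeta\to0$ and use compactness. We obtain product laws $p,q$ with the stated entropy gap, and $\lambda\in[\frac13,\frac23]$ for which their mixture is a product.

For $i\ne j$, the covariance of $\mathbf 1\{A_i=x\}$ and $\mathbf 1\{A_j=y\}$ under the mixture is

$$\lambda(1-\lambda)(p_i(x)-q_i(x))(p_j(y)-q_j(y)).$$

All these covariances vanish, so $p$ and $q$ differ in at most one factor. Then $H(q)-H(p)\le\log K$, a contradiction. □

**Proof of Theorem 4.** We may assume $\alpha<\beta$ and $N\le DT$. Constants below do not depend on $T$, and expectations include the random tokenizer and schedule.

*The family.* Choose sets of digit positions $F_\alpha\subset F_\beta$ containing $\alpha t+O(1)$ and $\beta t+O(1)$ positions in the first $t$ levels. Such sets are obtained by listing all positions level by level and taking evenly spaced subsequences.

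Let $\mu$ have independent uniform digits on $F_\beta$ and zeros elsewhere, scaled to fit in the ball. Let $Z$ be its digits on $F_\beta\setminus F_\alpha$, and let $\mu_z$ be its conditional law given $Z=z$. Then $\mu$ is Ahlfors $\beta$-regular and every $\mu_z$ is Ahlfors $\alpha$-regular, with uniform constants.

Every mixture of the $\mu_z$, including $\mu$, is $(\alpha,\beta,C)$-regular for one constant $C$. Condition (R2) holds on the support of $\mu$. For (R1), it suffices to treat $r\le R/3$. If $B(x,r)$ meets the support of $\mu_z$ at $y$, then

$$\mu_z(B(x,r))\le\mu_z(B(y,2r))\le C(r/R)^\alpha\mu_z(B(y,2R/3))\le C(r/R)^\alpha\mu_z(B(x,R)).$$

The outer inequality is trivial otherwise, and it is preserved by mixing.

*Information revealed.* Draw $(Z,X)$ from their joint law under $\mu$. In round $\tau$, let $p_\tau$ and $q_\tau$ be the laws of the new digits given $B_\tau$ under $\mu_Z$ and $\mu$, respectively.

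A tokenizer fiber meets $O(1)$ depth-$T$ cells of the grid that defines $\mu$. Hence

$$(\beta-\alpha)T\log K-O(1)\le I(Z;\text{all digits})=\sum_\tau\mathbb E[H(q_\tau)-H(p_\tau)].$$

Let $G$ be the expected number of rounds in which $H(q_\tau)-H(p_\tau)\ge(1+\vartheta)\log K$. Each difference is at most $D\log K$, so

$$(\beta-\alpha)T-O(1)\le(1+\vartheta)N+DG. \tag{C1}$$

*Test mixtures.* Take $\zeta$ from Lemma C.1 and put $L=\lceil2D^2T\log_2K\rceil$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For each integer $|i|\le L$, define

$$P_i\ \propto\ \mu+2^{-i}\sum_{n=1}^{M_i}\mu_{Z_n},\qquad M_i=\lceil\zeta2^i\rceil .$$

The sum carries at least a fraction $\zeta/2$ of the mass. By symmetry among the $Z_n$,

$$\mathbb E\Delta(P_i)\ge\frac\zeta2\,\mathbb E\sum_\tau\sum_B\mu_{Z_1}(B)\,\mathrm{TC}\big(P_i(A_\tau\mid B)\big), \tag{C2}$$

where $B$ ranges over the values of $B_\tau$.

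Fix $Z_1$ and $B$ with $2^i\le\mu_{Z_1}(B)/\mu(B)<2^{i+1}$. Before normalization, the terms $n\ge2$ give $B$ expected mass at most $\zeta\mu(B)$. With probability at least $1/2$, they give it mass at most $2\zeta\mu(B)$.

On that event, $P_i(A_\tau\mid B)$ is one of the mixtures in the definition of $\Psi(p_\tau,q_\tau)$, with $Z=Z_1$. Summing (C2) over $i$ therefore gives

$$(2L+1)\varepsilon\ge\frac\zeta4\sum_\tau\mathbb E\Big[\Psi(p_\tau,q_\tau)\,\mathbf 1\Big\{2^{-L}\le\frac{\mu_Z(B_\tau)}{\mu(B_\tau)}\le2^L\Big\}\Big]. \tag{C3}$$

The ratio is below $2^{-L}$ with probability at most $2^{-L}$. It exceeds $2^L$ only if $\mu(B_\tau)<2^{-L}$, which has probability at most $K^{DN}2^{-L}$. So the expected number of rounds excluded from (C3) is $o(1)$.

The hypothesis also gives $\mathbb E\Delta(\mu)\le\varepsilon$ and $\mathbb E\Delta(\mu_Z)\le\varepsilon$. Combining these bounds with (C3) and Lemma C.1 yields

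$$\zeta(G-o(1))\le2\varepsilon+4(2L+1)\varepsilon/\zeta .$$

Since $L=O(T)$, a small constant $\varepsilon$ ensures $DG\le\vartheta T$ for large $T$. Substitute this into (C1) and choose $\vartheta$ small in terms of $\theta$ and $D$. □

### C.2 The Original Coordinates

**Proof of Proposition 5.** Draw $\lceil kT/32\rceil$ independent uniform pairs of distinct positions from the $D\times T$ digit array. Discard a pair if it shares a position with another pair, or if one of its levels contains more than $k$ endpoints.

Condition on one pair. The other pairs have at most $kT/16$ endpoints, each uniformly distributed. A shared position has probability at most $1/8$. An overfull level requires at least $k-1\ge k/2$ other endpoints, which has probability at most $1/8$ per level. The pair therefore survives with probability at least $1/2$.

In each surviving pair, make the shallower digit uniform and let the other copy it, breaking ties arbitrarily. Declare each remaining digit either independent and uniform or equal to zero. Make these choices so that every level $t\ge1$ has $\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ free digits. This is possible by the definition of $k$.

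Every occupied depth-$t$ cell now has mass $K^{-\lfloor st\rfloor}$. The measure is thus Ahlfors $s$-regular, with constant depending only on $D$ and $K$.

The surviving pairs and the remaining digits are mutually independent. Hence $\Delta(P)$ equals $\log K$ times the number of surviving pairs whose two digits are generated in the same round.

By Cauchy–Schwarz, a uniform pair falls in a single round with probability at least $1/N-1/(DT)$. This proves the bound on average over the random measure, and therefore for some measure. □

## D LIMITATIONS AND FUTURE WORK

The results count model evaluations and include no experiments. They do not bound the cost of learning the rotated marginals, whose error enters separately through (2). The guarantees hold on average over the rotation and shift. The unoptimized overhead in (4) may exceed the savings at the small depths now used for images, and Theorem 3 gives no rate.

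The lower bounds concern schedules chosen independently of the target. When $[\alpha,\beta]$ contains an integer, a gap of up to two evaluations per level remains. In particular, we do not know whether one evaluation per level suffices for all Ahlfors regular measures of integer dimension.
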